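# The Statistical Price of Objective Functions: Exact Minimax Rates and Applications to Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression pipelines usually access their data only through the least-squares loss, evaluated on the full sample or on a few folds. We show that this reduction has a statistical price that no amount of computation can recover, and we determine the price up to constants in two settings. In $s$-sparse regression with Gaussian noise and isotropic sub-Gaussian features, the best sup-norm error attainable from the loss exceeds the minimax rate by the factor $1+s^{3/2}/n$. Hence, every likelihood-based method of feature selection is suboptimal when $s\log p\ll n\ll s^{3/2}$. In regression with general bounded noise, the best error attainable from the losses of $B$ equal folds is $\sqrt{\log p/n}+(p/n)^B$. Hence, no fixed number of folds can replace the data.

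## I. Introduction

Large data sets are typically handed to an optimizer in the form of an objective function. In high-dimensional linear regression, this function is the least-squares loss plus a regularizer. The descent steps, the stopping rule, the tuning parameter, and the selected features are all computed from it.

Taheri, Lim, and Lederer [1], building on [2], analyze such pipelines as a whole. They bound the sup-norm error, which governs feature selection, by a statistical term plus a computational term, and they stop optimizing once the two are balanced. Their guarantees reach the optimal rate under conditions on the realized design matrix. This leaves a more basic question open: does the objective function contain the optimal statistical precision in the first place?

In this paper, we show that it does not. We allow arbitrary computations on the objective, determine the best precision they can achieve, and quantify how that precision improves when the objectives of several folds are kept separately.

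### A. Related Work and Contributions

The benchmark for the sup-norm error is $\sigma\sqrt{\log p/n}$. The lasso attains it under coherence conditions [3], which require about $s^2\log p$ samples for random designs. For Gaussian designs with suitable covariance, nearly $s\log p$ samples suffice [4], [5]. In that setting, Bellec and Zhang [5] find that the usual debiased lasso can fail beyond $s\approx n^{2/3}$, and they repair it with an adjustment computed from the objective. Chen et al. [6] attain the benchmark by sample splitting for designs with independent entries, and they prove a quadratic lower bound for adversarial noise.

Existing lower bounds for regularized estimators restrict the form of the estimator, for example to separable penalties [7]. The closest conceptual predecessor of our work is Robins and Ritov [8], who show that likelihood-based inference can fail in semiparametric models with high-dimensional covariates.

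Our first contribution (Theorem 1) is a sharp lower bound for *all* functions of the objective in the standard sparse linear model. It holds even if the covariance, the noise level, and the sparsity are known. Thus, once the features are merely uncorrelated, no penalty, tuning scheme, or debiasing formula can substitute for sample splitting.

Under general noise, least squares has a bias of order $p/n$. Such biases can be reduced by explicit corrections [10], cross-fitting [11], or extrapolation over sample sizes [12], [13]. Our second contribution (Theorem 2) is the exact limit of all methods that work with fold objectives: each additional equal fold gains exactly one power of $p/n$.

The novelty lies in the two lower bounds. The first combines a reduction of Gram matrices with a sparse prior of the type used by Cai and Guo [9]. The second combines Newton's identities with Poissonization and matched priors as in [15]; it is related to Halmos's theorem that the $k$th power of a mean cannot be estimated without bias from fewer than $k$ observations [16]. The matching upper bounds adapt known devices: first-order expansions [4], [14], split-sample debiasing [4], [9], and the generalized jackknife [12].

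### B. Notation

We write $\|\cdot\|_q$ for $\ell_q$-norms, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\mathcal S$ for the support of the target $\beta^*$. Index sets in subscripts select coordinates. The constants $c,C>0$ may change from line to line, and $\asymp$ denotes equality up to such constants. Bars indicate minimizers of an objective, and tildes indicate estimators assembled from several folds.

## II. Methodology

This section explains the mechanism behind our results, sets up the framework, and states the main theorems.

### A. Motivation

Consider the linear model $\mathbf y=X\beta^*+\mathbf u$ with $X\in\mathbb R^{n\times p}$ and the loss

$$L(\beta):=\tfrac12\|\mathbf y-X\beta\|_2^2 .$$

Knowing the function $L$ is equivalent to knowing the Gram matrix of $(X,\mathbf y)$, that is, the summary statistics $X^\top X$, $X^\top\mathbf y$, and $\mathbf y^\top\mathbf y$. Under Gaussian noise, it is also equivalent to knowing the likelihood of the coefficients and the noise level. One might, therefore, expect that nothing is lost. But the Rao–Blackwell argument requires the law of $X$ given $X^\top X$, which depends on the unknown distribution of the features.

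To see what can go wrong, think of a genetic study with two equally large populations. Suppose that about $s/2$ variants have large effects and occur only in the first population. Another $s/2$ variants have effects too small to be located, with total size $\tau\asymp\sigma\sqrt{s\log p/n}$. One further variant is positively correlated with the sum of the weak effects in the first population and negatively in the second. Overall, all features are uncorrelated.

The large effects absorb about $s/2$ degrees of freedom, all from the first population. The remaining data are unbalanced by a fraction of order $s/n$, so the two correlations no longer cancel. This shifts the apparent effect of the last variant by order $\tau s/n$. We will show that the Gram matrix cannot distinguish this shift from a true effect.

### B. Statistical Framework

We observe independent copies $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ of a pair $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$. We set

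$$\Sigma:=\mathbb E\mathbf x\mathbf x^\top,\qquad \beta^*:=\Sigma^{-1}\mathbb E\mathbf xy,\qquad u:=y-\mathbf x^\top\beta^* .$$

The sample is divided into $B$ folds of size $n/B$, with least-squares losses $L_1,\dots,L_B$.

A *$B$-fold estimator* is any measurable, possibly randomized, function of $(L_1,\dots,L_B)$. Its run time is unrestricted, and it may depend on the class of distributions under consideration. Given such a class $\mathcal P$, the best attainable precision is

$$R_B:=\inf\Bigl\{t:\ \text{some $B$-fold estimator }\hat\beta\text{ satisfies }\inf_{P\in\mathcal P}P\bigl(\|\hat\beta-\beta^*\|_\infty\le t\bigr)\ge\tfrac34\Bigr\}.$$

We define $R_*$ in the same way with arbitrary estimators. We study two classes.

**Assumption 1 (Sparse regression with Gaussian noise).** The target has at most $s$ non-zero entries. The noise $u\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf x$. The features satisfy $\Sigma=I$ and $\mathbb E e^{a^\top\mathbf x}\le e^{\|a\|_2^2}$ for all $a\in\mathbb R^p$.

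**Assumption 2 (Regression with general noise).** The eigenvalues of $\Sigma$ lie in $[1/K,K]$. With $\mathbf x'$ an independent copy of $\mathbf x$, it holds almost surely that

$$\|\mathbf x\|_\infty\le K,\qquad \|\Sigma^{-1}\mathbf x\|_\infty\le K,\qquad |u|\le K,\qquad \mathbb E\bigl[\,|\mathbf x^\top\Sigma^{-1}\mathbf x'|\ \big|\ \mathbf x\bigr]\le K .$$

Assumption 2 allows the noise to contain non-linearities, as in [1]. Its last condition says that the least-squares projection is bounded in sup-norm, a standard condition in series regression [17].

### C. Proposed Method and Theoretical Results

We first consider sparse regression.

**Theorem 1 (Price of a single objective).** *There is an absolute constant $C$ such that the following holds. Let $s\ge C$, $p\ge s^3$, and let $n\ge Cs\log p$ be even. Under Assumption 1,*

$$R_1\asymp\sigma\sqrt{\frac{\log p}{n}}\,\Bigl(1+\frac{s^{3/2}}{n}\Bigr),\qquad\text{whereas}\qquad R_2\asymp R_*\asymp\sigma\sqrt{\frac{\log p}{n}} .$$

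The rate $R_1$ is attained by the lasso

$$\bar\beta^r\in\arg\min_\beta\{L(\beta)+r\|\beta\|_1\},\qquad r\asymp\sigma\sqrt{n\log p}.$$

The rate $R_2$ is attained by computing the lasso $\bar\beta$ on the first fold and taking one gradient step on the second:

$$\tilde\beta:=\bar\beta-\tfrac2n\nabla L_2(\bar\beta).\tag{1}$$

Thus, the pair $(L_1,L_2)$ is polynomially more informative than the sum $L_1+L_2$. At $n\asymp s\log p$, the two errors differ by the factor $\sqrt s/\log p$. The hard instances are mixtures of two Gaussian distributions, and their large coefficients are of the size of the noise.

Under general noise and unknown covariance, two folds are no longer enough. An optimal way to use $B$ folds is the following.

> **Algorithm 1 (extrapolation over folds).**
> 1. For $k=1,\dots,B$, compute a minimizer $\bar\beta^{(k)}$ of $L_1+\dots+L_k$.
> 2. Return $\tilde\beta:=\sum_{k=1}^B a_k\bar\beta^{(k)}$, where $a_k:=\prod_{j\in\{1,\dots,B\}\setminus\{k\}}k/(k-j)$.

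**Theorem 2 (Price of $B$ objectives).** *There is an absolute constant $K_0$ such that the following holds. Fix $B\ge1$, $K\ge K_0$, and $a\in(0,1)$. Let $n$ be a multiple of $B$, and let $C\le p\le n^{1-a}$. Under Assumption 2,*

$$R_B\asymp\sqrt{\frac{\log p}{n}}+\Bigl(\frac pn\Bigr)^{B},\qquad\text{whereas}\qquad R_*\asymp\sqrt{\frac{\log p}{n}} .$$

*The rate $R_B$ is attained by Algorithm 1. All constants depend only on $B$, $K$, and $a$.*

The number $B$ is a computational resource: it counts the Gram matrices, or gradient oracles, that a pipeline maintains. Theorem 2 gives the exact exchange rate between this resource and statistical precision. Since $K_0$ does not depend on $B$, the entire hierarchy occurs within one class of distributions.

Both theorems are proved in Appendix A.

## III. Examples

### A. Regularized and Bayesian Pipelines

The 1-fold estimators include:

- penalized least squares with any convex or non-convex penalty;
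- the Dantzig selector and best-subset selection;
- full-gradient and coordinate descent with any stopping rule computed from $L$;
- the usual thresholded, refitted, and debiased versions of these methods;
- Bayesian procedures with a Gaussian likelihood whose prior makes $(\beta^*,\sigma)$ independent of the feature distribution.

They also include the linear-regression pipeline of [1], because its gradients, duality gaps, and tests are functions of the Gram matrix. That paper starts from a bound $\|\bar\beta^r-\beta^*\|_\infty\le3r/(2nc)$ for $r\ge2\|X^\top\mathbf u\|_\infty$. By Theorem 1, such a bound can hold with high probability throughout the class of Assumption 1 only if $1/c\gtrsim1+s^{3/2}/n$. The same is true for every other family of estimators derived from $L$.

### B. Feature Selection

We say that a selector $\hat{\mathcal S}$ has *resolution* $t$ if, for every distribution in the class,

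$$\{j:|\beta_j^*|\ge t\}\subset\hat{\mathcal S}\subset\mathcal S$$

with probability at least $3/4$.

**Corollary 3 (Feature selection).** *In the setting of Theorem 1, the best resolution of a selector computed from $L$ is of order $\sigma\sqrt{\log p/n}\,(1+s^{3/2}/n)$. The best resolution of a selector computed from $(L_1,L_2)$, or from the raw data, is of order $\sigma\sqrt{\log p/n}$.*

Summary statistics are, therefore, not a lossless substitute for individual-level data, even if $X^\top X$ comes from the study sample itself.

### C. Cross-Validation and Cross-Fitting

Cross-validating a 1-fold estimator with the squared loss over $B$ fixed folds yields a $B$-fold estimator. So does cross-fitting with linear scores and least-squares nuisance fits. Theorem 2 limits all such schemes, and it shows that the sizes of the folds matter.

**Corollary 4 (Number and sizes of folds).** *Consider the setting of Theorem 2.*

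1. *If $p=\lfloor n^\gamma\rfloor$ with $\gamma\in(0,1)$, then $B$ equal folds attain the minimax rate if and only if $B\ge1/(2-2\gamma)$.*
2. *For $b$ folds with sizes proportional to $1,2,4,\dots,2^{b-1}$, the best attainable precision is of order $\sqrt{\log p/n}+(p/n)^{2^b-1}$.*

For example, four folds with geometric sizes achieve the same rate as fifteen equal folds. However, no fixed choice of proportions attains the minimax rate for all $\gamma<1$; see Appendix B.

## IV. Discussion

Balancing optimization error against statistical error extracts the precision that an objective function offers. Our results show that this precision can be polynomially worse than what the data offer. The choice of objectives is thus a third quantity to be balanced.

Two restrictions should be noted. First, the lower bound in Theorem 1 uses weak coefficients, so it does not concern exact support recovery when all non-zero coefficients are large. Second, the hard designs in Theorem 2 have bounded entries but are not uniformly sub-Gaussian. We do not know whether the same hierarchy holds for sub-Gaussian designs, nor the exact exponent for general fold proportions.

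## Appendix A: Proofs

We write TV for the total variation distance and use that $\mathrm{TV}(\mathcal N(\mu,I),\mathcal N(\mu',I))\le\|\mu-\mu'\|_2/2$. In any dimension $d$, we fix orthogonal vectors $h_1,\dots,h_d$ with $\|h_j\|_2^2=d$ and $\|h_j\|_\infty\le\sqrt2$, for example the rescaled cosine basis. Under Assumption 1, we scale to $\sigma=1$.

**Lemma 5 (Baseline).** *In both theorems, $R_*\ge c\sqrt{\log p/n}$.*

**Proof.** Let $\mu^2:=\log p/(2n)$, and consider the $p$ targets $\mu e_j$. For Assumption 1, take $\mathbf x\sim\mathcal N(0,I)$. For Assumption 2, take $\mathbf x$ uniform on $\{h_1,\dots,h_p\}$ and $y\in\{\pm1\}$ with $\mathbb E[y\mid\mathbf x]=\mu e_j^\top\mathbf x$.

In both cases, the Kullback–Leibler divergence of the sample from the model with $\mu=0$ is at most $n\mu^2=(\log p)/2$. By Fano's inequality, $j$ cannot be identified with probability $3/4$ when $p$ is large. Hence, $R_*\ge\mu/2$. ∎

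### Proof of Theorem 1: lower bound

Let $\rho\in(0,1/6]$ be a small absolute constant, and define

$$m:=\Bigl\lfloor\frac{s-1}2\Bigr\rfloor,\quad N:=n-m,\quad \mu:=\frac mN,\quad \eta:=\rho\mu,\quad \tau^2:=\frac{\rho^2m\log p}{n},\quad \theta:=\eta\tau,\quad \tau_0^2:=\tau^2-\theta^2 .$$

Split the features as $\mathbf x=(x_0,x_A,x_W)$, with dimensions $1$, $m$, and $q:=p-m-1$. Draw $\beta_A\sim\mathcal N(0,I_m)$. Independently, draw $v$ uniformly from the vectors in $\mathbb R^q$ that have $m$ entries equal to $m^{-1/2}$ and all other entries zero.

Each sample has a hidden label $z$, uniform on $\{\pm1\}$, and independent standard Gaussian $g,g_A,x_W,u$. Set $x_A:=\sqrt2\,\mathbb 1\{z=1\}g_A$ and $w:=v^\top x_W$. The two models are

$$\begin{aligned}
\text{Model 0:}&\quad x_0=g, && y=\beta_A^\top x_A+\tau_0w+u;\\
\text{Model 1:}&\quad x_0=\rho zw+\sqrt{1-\rho^2}\,g, && y=\theta x_0+\beta_A^\top x_A+\tau w+u .
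\end{aligned}$$

For each $(\beta_A,v)$, both models satisfy Assumption 1. Indeed, $\Sigma=I$ because $\mathbb Ez=0$, and given $z$, the features are centered Gaussian with covariance at most $2I$. The coefficient of $x_0$ is $0$ in Model 0 and $\theta$ in Model 1. We show in four steps that the laws of the Gram matrix in the two models are close.

*Step 1: Rotation.* Let $n_+$ be the number of labels equal to $1$. We condition on $n_+\ge n/4$, which fails with probability at most $e^{-n/8}$.

Given $v$ and the labels, the rows of $(x_0,x_W,u)$ with label $1$ are i.i.d. centered Gaussian and independent of $X_A$. We may, therefore, apply to these rows an orthogonal matrix that depends on $X_A$ without changing their law. The Gram matrix does not change either. We choose the rotation so that the non-zero part of $X_A$ becomes an invertible $m\times m$ matrix $M$ with $M^\top M=X_A^\top X_A$.

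The Gram matrix is then a function of three objects:

- the matrix $M$;
- $m$ *head* rows $(x_0,x_W)$ with label $1$, together with their responses $M\beta_A+\mathbf e$;
- the Gram matrix of $N$ *tail* rows $(x_0,x_W,y)$, in which $x_A=0$, with $n_+-m$ labels $1$ and $n-n_+$ labels $-1$.

Here, $\mathbf e$ has i.i.d. centered entries of variance at most $2$ and is independent of $M$. Given $v$ and the labels, the tail is independent of the first two objects.

*Step 2: The head responses are uninformative.* Condition on everything except $\beta_A$. Replacing $M\beta_A+\mathbf e$ by $M\beta_A$ costs at most $\|M^{-1}\mathbf e\|_2/2$ in TV. The formula for the mean of an inverse Wishart matrix gives

$$\mathbb E\bigl[\|M^{-1}\mathbf e\|_2^2\mid n_+\bigr]\le\frac{m}{n_+-m-1}.$$

The average cost is thus at most $C\sqrt{m/n}$.

*Step 3: The tail looks Gaussian.* We claim that in Model 1, at a cost of $C\rho$ in TV, the tail Gram matrix can be replaced by that of $N$ i.i.d. rows with

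$$x_0=-\eta w+\sqrt{1-\eta^2}\,g,\qquad y=\theta x_0+\tau w+u.\tag{2}$$

Condition on $v$ and the labels, and let $\mathbf w,\mathbf x_0\in\mathbb R^N$ be the tail columns. The remaining variables $(X_W(I-vv^\top),\mathbf u)$ are independent of $(\mathbf w,\mathbf x_0)$, and their law is invariant under rotations of $\mathbb R^N$. It suffices, therefore, to compare the laws of the $2\times2$ Gram matrix of $(\mathbf w,\mathbf x_0)$.

In both cases, we can write $\mathbf x_0=\rho\mathbf h+\sqrt{1-\rho^2}\,\mathbf g$. In Model 1, $\mathbf h=D\mathbf w$, where $D$ is the diagonal matrix of tail labels. In (2), $\mathbf h=-\mu\mathbf w+\sqrt{1-\mu^2}\,\mathbf g'$ with an independent standard Gaussian $\mathbf g'$. We use the same $\mathbf w$ in both cases.

Since $\mathbf g$ is rotation invariant, we may rotate so that $\mathbf w=\|\mathbf w\|_2e_1$ and $\mathbf h=\ell_1e_1+\ell_2e_2$ with $\ell_2\ge0$. By the Gaussian shift bound, the TV distance is at most $\rho$ times the expected distance between the two values of $(\ell_1,\ell_2)$. We show that each value is within expected distance $C$ of

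$$\|\mathbf w\|_2\bigl(-\mu,\sqrt{1-\mu^2}\bigr).$$

In (2), $\ell_1+\mu\|\mathbf w\|_2$ is centered Gaussian with variance at most one, and $\ell_2/\sqrt{1-\mu^2}$ has a $\chi_{N-1}$ distribution. Both this variable and $\|\mathbf w\|_2$ are within expected distance $C$ of $\sqrt N$, which gives the bound.

In Model 1, $(\ell_1,\ell_2)=\|\mathbf w\|_2(t,\sqrt{1-t^2})$ with $t:=\mathbf w^\top D\mathbf w/\|\mathbf w\|_2^2$. Since $\mu\le1/2$, the distance is at most

$$4\|\mathbf w\|_2\,|t+\mu|=4\,\frac{|\mathbf w^\top(D+\mu I)\mathbf w|}{\|\mathbf w\|_2}.$$

Our choice of $\mu$ gives $\operatorname{tr}(D+\mu I)=2n_+-n$. The numerator thus has second moment at most $\mathbb E(2n_+-n)^2+8N\le Cn$. Since $\mathbb E\|\mathbf w\|_2^{-2}=1/(N-2)$, the Cauchy–Schwarz inequality proves the claim.

*Step 4: The direction $v$ is undetectable.* After these replacements, $(M,M\beta_A)$ is independent of the other data and has the same law in both models, so we discard it. We now reveal the individual head and tail rows.

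In the tail of both models, $x_0$ and $y$ are independent with variances $1$ and $1+\tau_0^2$. For (2), this follows from

$$\operatorname{Cov}(x_0,y)=\theta-\eta\tau=0,\qquad \operatorname{Var}(y)=1+\tau^2-\theta^2 .$$

Divide $y$ by $\sqrt{1+\tau_0^2}$. Given $v$, the rows in either model are then independent Gaussian vectors $(\zeta_i,x_{W,i})$. Both components are standard Gaussian, and their cross-covariance is $c_iv^\top$ for a vector $c_i$ that does not depend on $v$. We have $\|c_i\|_2^2\le\rho^2$ in the head and $\|c_i\|_2^2\le\eta^2+\tau^2$ in the tail. Hence,

$$\max_i\|c_i\|_2^2\le\tfrac12,\qquad \sum_i\|c_i\|_2^2\le3\rho^2m\log p .$$

Let $Q$ be the law with all $c_i=0$, which is the same for both models, and let $\Lambda_v$ be the likelihood ratio with respect to $Q$. Mehler's expansion of the bivariate normal density yields

$$\mathbb E_Q[\Lambda_v\Lambda_{v'}]=\prod_i\bigl(1-\|c_i\|_2^2\,v^\top v'\bigr)^{-1}\le p^{6\rho^2J},\qquad J:=m\,v^\top v' .$$

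For independent $v$ and $v'$, the overlap $J$ is hypergeometric. Its moment generating function is bounded by that of a $\mathrm{Bin}(m,m/q)$ variable [18, Theorem 4]. Using $p\ge s^3$ and $\rho\le1/6$, we obtain

$$1+\chi^2\le\exp\bigl(m^2p^{6\rho^2}/q\bigr)\le\exp\bigl(p^{-1/6}\bigr)$$

for the $\chi^2$-divergence of either mixture from $Q$.

Collecting the four steps, the laws of the two Gram matrices are within

$$C\bigl(e^{-n/8}+\sqrt{m/n}+\rho+p^{-1/12}\bigr)<\tfrac12\tag{3}$$

in TV, provided that $\rho$ is small and the constant in the theorem is large. An estimator with error below $\theta/2$ with probability $3/4$ would identify the model with probability $3/4$, contradicting (3). Therefore,

$$R_1\ge\frac\theta2\ge c\,\frac{s^{3/2}}n\sqrt{\frac{\log p}n}.$$

Lemma 5 supplies the remaining lower bounds. ∎

### Proof of Theorem 1: upper bounds

Enlarge $\mathcal S$ to have $s$ elements. Set

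$$\hat\Sigma:=X^\top X/n,\qquad E:=\hat\Sigma-I,\qquad Z:=X^\top\mathbf u/n,\qquad \varepsilon^2:=(s+\log p)/n .$$

Each of the following standard bounds holds with probability at least $1-p^{-3}$; see [19, Chapters 2 and 4] for the first three and [20] for the last.

- $\|Z\|_\infty\le C\sqrt{\log p/n}$.
- For a fixed vector $\nu$, $\|E\nu\|_\infty\le C\|\nu\|_2\sqrt{\log p/n}$.
- For a fixed set $T$ with $|T|\le s+1$, $\|E_{TT}\|_{\rm op}\le C\varepsilon$.
- $\nu^\top\hat\Sigma\nu\ge c\|\nu\|_2^2$ for all $\nu$ with $\|\nu_{\mathcal S^c}\|_1\le\|\nu_{\mathcal S}\|_1$.

We apply the second bound to all $e_j$ and the third to all $T=\mathcal S\cup\{j\}$. Let $\lambda:=r/n$ be a large constant multiple of $\sqrt{\log p/n}$.

*Step 1: A pilot that is independent of the design.* Define $Z'$ by $Z'_{\mathcal S}:=\hat\Sigma_{\mathcal{SS}}^{-1/2}Z_{\mathcal S}$ and $Z'_{\mathcal S^c}:=0$. If $\hat\Sigma_{\mathcal{SS}}$ is singular, draw $Z'_{\mathcal S}$ afresh from $\mathcal N(0,I/n)$. Given $X$, the vector $Z'_{\mathcal S}$ is $\mathcal N(0,I/n)$, so $Z'$ is independent of $X$.

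Let $\beta^\circ$ be the soft-thresholding of $\beta^*+Z'$ at level $\lambda$. Put $\delta:=\beta^\circ-\beta^*$ and $\gamma^\circ:=Z'-\delta\in\lambda\partial\|\beta^\circ\|_1$. With probability at least $0.9$, the bounds above hold together with

$$\|Z\|_\infty,\ \|Z'\|_\infty,\ \|E\delta\|_\infty\le\lambda/8,\qquad\|\delta\|_2\le2\lambda\sqrt s .$$

The bound on $E\delta$ uses that $\delta$ is independent of $X$. Since $Z_{\mathcal S}-Z'_{\mathcal S}=(\hat\Sigma_{\mathcal{SS}}^{1/2}-I)Z'_{\mathcal S}$, the vector $\xi:=Z-Z'-E\delta$ satisfies

$$\|\xi\|_\infty\le\lambda/2,\qquad \|\xi_{\mathcal S}\|_2\le C\varepsilon\lambda\sqrt s .$$

*Step 2: Comparison with the lasso.* Let $\Delta:=\bar\beta^r-\beta^\circ$. The KKT conditions state that $\bar\gamma:=Z-\hat\Sigma(\delta+\Delta)\in\lambda\partial\|\bar\beta^r\|_1$. Thus, $\hat\Sigma\Delta=\xi+\gamma^\circ-\bar\gamma$. Monotonicity of the subdifferential gives $(\bar\gamma-\gamma^\circ)^\top\Delta\ge\lambda\|\Delta_{\mathcal S^c}\|_1$, so that

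$$\Delta^\top\hat\Sigma\Delta+\tfrac\lambda2\|\Delta_{\mathcal S^c}\|_1\le\xi_{\mathcal S}^\top\Delta_{\mathcal S}.$$

This first shows $\|\Delta_{\mathcal S^c}\|_1\le\|\Delta_{\mathcal S}\|_1$. It then gives $\|\Delta\|_2\le C\varepsilon\lambda\sqrt s$ and $\|\Delta_{\mathcal S^c}\|_1\le C\varepsilon^2\lambda s$. Consequently,

$$\|E\Delta\|_\infty\le C\varepsilon\|\Delta_{\mathcal S}\|_2+C\sqrt{\log p/n}\,\|\Delta_{\mathcal S^c}\|_1\le C\lambda\varepsilon^2\sqrt s\le C\lambda\bigl(1+s^{3/2}/n\bigr).$$

The identity $\bar\beta^r-\beta^*=Z-\bar\gamma-E\delta-E\Delta$ now proves the bound on $R_1$.

*Step 3: Two folds.* The previous steps, applied to the first fold, give $\|\bar\beta-\beta^*\|_2\le C\lambda\sqrt s\le C$. The estimator (1) satisfies

$$\tilde\beta-\beta^*=Z_2-E_2(\bar\beta-\beta^*),$$

where $Z_2$ and $E_2$ refer to the second fold. The first two standard bounds, applied conditionally on the first fold, give $R_2\le C\sqrt{\log p/n}$. ∎

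### Proof of Theorem 2: lower bound

By Lemma 5, we may assume that $(p/n)^B\ge C'n^{-1/2}$ for a large constant $C'$. Set $d:=p-1$, $k:=B+1$, and $\alpha:=(20B)^{-2}$.

*Step 1: A family of distributions.* Write $\mathbf x=(x_0,x_A)$ with $x_A\in\mathbb R^d$, and consider parameters $\pi_1,\dots,\pi_d\in[0,1]^k$. A sample $(x_0,x_A,y)$ has one of four equally likely types:

1. $(1,h_j,1)$, with $j$ uniform on $\{1,\dots,d\}$;
2. $(0,h_j,0)$, with $j$ uniform on $\{1,\dots,d\}$;
3. $(1,0,0)$;
4. $(0,\sqrt{l/k}\,h_j,0)$ with probability $\alpha\pi_{jl}/(dk)$ for $j\le d$ and $1\le l\le k$, and $(0,0,0)$ otherwise.

Define

$$\vartheta_j:=\frac\alpha{k^2}\sum_{l=1}^kl\,\pi_{jl}\in[0,1],\qquad F:=\frac1d\sum_{j=1}^d\frac1{2+\vartheta_j}.$$

In the orthonormal basis $h_j/\sqrt d$, the matrix $\Sigma_{AA}$ is diagonal with entries $(2+\vartheta_j)/4$. All entries of $\Sigma_{A0}$ and $\mathbb E[x_Ay]$ equal $1/(4\sqrt d)$. Moreover, $\Sigma_{00}=1/2$ and $\mathbb E[x_0y]=1/4$. The eigenvalues of $\Sigma$ therefore lie in $[1/4,1]$, and block inversion gives

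$$\beta_0^*=\frac{1-F}{2-F}.\tag{4}$$

To verify Assumption 2, let $\mathbf x=(x_0,bh_j)$ with $b\in[0,1]$, and set $e(\mathbf x):=x_0-b/(2+\vartheta_j)\in[-1,1]$. The first coordinate of $\Sigma^{-1}\mathbf x$ is $4e(\mathbf x)/(2-F)$. Its remaining coordinates are

$$\frac{4b\,h_j}{2+\vartheta_j}-\frac{4e(\mathbf x)}{2-F}\cdot\frac1d\sum_{i=1}^d\frac{h_i}{2+\vartheta_i}.$$

All of these are bounded by an absolute constant. Also,

$$\mathbf x^\top\Sigma^{-1}\mathbf x'=\frac{4d\,bb'}{2+\vartheta_j}\mathbb 1\{j=j'\}+\frac{4e(\mathbf x)e(\mathbf x')}{2-F}.$$

The event $\{b'\ne0,\ j'=j\}$ has probability at most $1/d$, so the last condition of Assumption 2 holds with an absolute constant. That condition also bounds $\mathbf x^\top\beta^*=\mathbb E[\mathbf x^\top\Sigma^{-1}\mathbf x'y'\mid\mathbf x]$, and hence $u$.

*Step 2: Poissonization.* Let $T_{jb}$ be the sum of the values $l$ over all type-4 samples in fold $b$ with direction $h_j$. The type-4 samples contribute $\sum_j(T_{jb}/k)h_jh_j^\top$ to the Gram matrix of that fold. Thus, the objectives are functions of the totals $T_{jb}$ and of the samples of types 1–3. The law of the latter does not depend on $\pi$.

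Condition on the samples of types 1–3. Fold $b$ contains $M_b\sim\mathrm{Bin}(n/B,1/4)$ samples of type 4, and each is non-zero with some probability $\bar\alpha\le\alpha$. We replace the number of non-zero ones by an independent Poisson variable with mean $\bar\alpha n/(4B)$. To bound the cost, we use

$$\mathrm{TV}\bigl(\mathrm{Bin}(M,\bar\alpha),\mathrm{Poi}(M\bar\alpha)\bigr)\le\bar\alpha,\qquad \mathrm{TV}\bigl(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda')\bigr)\le|\sqrt\lambda-\sqrt{\lambda'}| .$$

The first bound is from [21], and the second follows from the Hellinger affinity of Poisson laws. Since $\mathbb E|\sqrt{M_b}-\sqrt{\mathbb EM_b}|\le1$, the total cost is at most $B(\alpha+\sqrt\alpha)\le1/10$.

After this replacement, the counts of the pairs $(j,l)$ in each fold are independent Poisson variables with means $N\pi_{jl}$, where

$$N:=\frac{\alpha n}{4Bdk}\asymp\frac np,\qquad N\ge1 .$$

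*Step 3: Two priors that give the same observations.* Fix $j$ and drop it from the notation. Introduce the coordinates $t_i:=\sum_l\binom li\pi_l$ for $i=1,\dots,k$. This is an invertible linear change of variables, and $\vartheta=\alpha t_1/k^2$. The generating function of $(T_1,\dots,T_B)$ is

$$\Phi_t(z)=\exp\Bigl(N\sum_{b=1}^B\sum_{l=1}^k\pi_l(z_b^l-1)\Bigr)=\exp\Bigl(N\sum_{i=1}^kt_iP_i\Bigr),\qquad P_i:=\sum_{b=1}^B(z_b-1)^i .$$

The elementary symmetric polynomial of degree $k=B+1$ in $B$ variables is zero. Newton's identities express this fact as

$$\sum_\omega c_\omega P_{\omega_1}\cdots P_{\omega_\ell}=0,\qquad c_{(1,\dots,1)}=1,\tag{5}$$

where $\omega=(\omega_1,\dots,\omega_\ell)$ runs over the integer partitions of $k$. Since $\partial_i\Phi_t=NP_i\Phi_t$ for $\partial_i:=\partial/\partial t_i$, the operator

$$\mathcal D:=\sum_\omega c_\omega N^{1-\ell}\,\partial_{\omega_1}\cdots\partial_{\omega_\ell}$$

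satisfies $\mathcal D\Phi_t(z)=0$ for all $t$ and $z$.

Let $t^\circ$ correspond to $\pi=(1/2,\dots,1/2)$, and set

$$\varphi(t):=\sqrt N\,\varphi_0\bigl(\sqrt N(t_1-t_1^\circ),\,t_2-t_2^\circ,\dots,t_k-t_k^\circ\bigr).$$

Here, $\varphi_0$ is a smooth probability density that depends only on $B$. Its support is small enough that $\pi\in[0,1]^k$ on the support of $\varphi$. Let $\nu:=\mathcal D^*\varphi$, where $\mathcal D^*$ is the formal adjoint.

A term of $\nu$ with $\ell$ derivatives, $i$ of which are in $t_1$, has $L^1$-norm at most $CN^{1-\ell+i/2}$. The exponent is non-positive: if $\ell=1$, then $i=0$, and if $\ell\ge2$, we use $i\le\ell$. Hence, $\int|\nu|\le C$.

Let $f(t):=1/(2+\alpha t_1/k^2)$. Integration by parts gives

$$\int\nu=0,\qquad\int\Phi_t(z)\,\nu(t)\,dt=0,\qquad\Bigl|\int f\nu\Bigr|=N^{-B}\Bigl|\int\varphi\,\partial_1^kf\Bigr|\ge cN^{-B}.$$

The last relation holds because $f$ depends only on $t_1$ and $\partial_1^kf$ has constant sign and is bounded away from zero.

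Let $\Pi_+$ and $\Pi_-$ be the normalized positive and negative parts of $\nu$. These priors induce exactly the same law of $(T_1,\dots,T_B)$. Their means of $f$ differ by some $\Gamma\ge cN^{-B}$, and $f$ varies by at most $CN^{-1/2}$ on their supports.

*Step 4: Testing.* Draw $\pi_1,\dots,\pi_d$ independently, either all from $\Pi_+$ or all from $\Pi_-$. By Steps 2 and 3, the two laws of $(L_1,\dots,L_B)$ are within $1/5$ in TV.

Under either prior, $\operatorname{Var}(F)\le C/(Nd)\le C/n$. If $C'$ is large, Chebyshev's inequality places $F$ within $\Gamma/4$ of its mean with probability at least $0.95$. By (4), the corresponding ranges of $\beta_0^*$ are at least $\Gamma/8$ apart.

An estimator with error below $\Gamma/16$ with probability $3/4$ would thus identify each prior with probability at least $0.7$. This would require a TV distance of at least $0.4$, a contradiction. Hence, $R_B\ge\Gamma/16\ge c(p/n)^B$. ∎

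### Proof of Theorem 2: upper bound

Consider the least-squares estimator $\bar\beta$ on $m\in[n/B,n]$ samples. The variables

$$V_i:=I-\Sigma^{-1}\mathbf x_i\mathbf x_i^\top,\qquad\xi_i:=\Sigma^{-1}\mathbf x_iu_i$$

are centered. With $V$ and $\xi$ denoting their averages, $\bar\beta-\beta^*=(I-V)^{-1}\xi$.

*Step 1: Expansion.* We have $\mathbf x^\top\Sigma^{-1}\mathbf x\le K^2p$. The matrix Bernstein inequality [19, Theorem 5.4.1] thus gives $\|V\|_{\rm op}\le C\sqrt{p\log n/n}\le n^{-a/3}$ with probability at least $1-1/n$. Since $\|\xi\|_2\le K^2\sqrt p$, we obtain for $J:=\lceil6/a\rceil$ that

$$\Bigl\|\bar\beta-\beta^*-\xi-\sum_{k=2}^JV^{k-1}\xi\Bigr\|_\infty\le n^{-1/2}.$$

Hoeffding's inequality gives $\|\xi\|_\infty\le C\sqrt{\log p/n}$ with probability at least $1-1/(10B)$. It remains to study, for $2\le k\le J$ and $j\le p$,

$$U:=e_j^\top V^{k-1}\xi=m^{-k}\sum_{i_1,\dots,i_k}e_j^\top V_{i_1}\cdots V_{i_{k-1}}\xi_{i_k}.$$

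We call each summand a *word* with $k$ letters.

*Step 2: Products of words.* Consider a product of $q$ words that involves $r$ distinct sample indices. Form the bipartite multigraph on words and indices that has one edge per letter. If this graph has $g$ components, its cycle rank is $q(k-1)-r+g$. We claim that

$$|\mathbb E[\text{product}]|\le C\,p^{\,q(k-1)-r+g}.\tag{6}$$

Expand each $V_i$ into its two summands. Choosing the identity deletes an edge, which cannot increase the cycle rank. Up to sign, each remaining word has the form

$$(\Sigma^{-1}\mathbf x_{i_1})_j\;\kappa_{i_1i_2}\cdots\kappa_{i_{l-1}i_l}\;u_{i_l},\qquad\kappa_{ii'}:=\mathbf x_i^\top\Sigma^{-1}\mathbf x_{i'} .$$

The outer factors are bounded by $K$. The factors $\kappa$ form a multigraph on the indices, with the same cycle rank as the reduced bipartite graph. Choose a spanning forest, and bound each factor outside it by $K^2p$. Then integrate out the leaves of the forest one at a time, using the last condition of Assumption 2. This proves (6).

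*Step 3: Bias.* A word in which some index appears only once has mean zero. Grouping the other words by their index pattern and applying (6) with $q=g=1$ gives

$$\mathbb EU=\sum_{r\le k/2}\frac{m(m-1)\cdots(m-r+1)}{m^k}\,b_r,\qquad|b_r|\le Cp^{k-r},$$

where $b_r$ does not depend on $m$. Therefore, $\mathbb EU=\sum_{i=1}^{k-1}d_im^{-i}$ with coefficients $|d_i|\le Cp^i$ that do not depend on $m$.

The weights in Algorithm 1 are the Lagrange weights for extrapolating from the nodes $1,1/2,\dots,1/B$ to zero. They sum to one and cancel the powers $m^{-1},\dots,m^{-(B-1)}$. The remaining terms are at most $C(p/n)^B$.

*Step 4: Fluctuations.* Let $q\ge4/a$ be a fixed even integer, and expand $\mathbb E(U-\mathbb EU)^q$ into products of centered words. A product has mean zero if some index appears only once, or if some word shares no index with the others. Hence, only $r\le qk/2$ and $g\le q/2$ contribute.

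The bound (6) also holds for centered words. Indeed, replacing a word by its mean amounts to giving it fresh indices, which cannot increase the cycle rank. Thus,

$$\mathbb E(U-\mathbb EU)^q\le C\max_{r,g}\Bigl(\frac pm\Bigr)^{qk-r}p^{\,g-q}\le C\Bigl(\frac p{m^2}\Bigr)^{q/2}.$$

Markov's inequality gives $P(|U-\mathbb EU|>n^{-1/2})\le C(p/n)^{q/2}\le Cn^{-2}$. A union bound over $j$, $k$, and the $B$ sample sizes proves the upper bound on $R_B$.

For $R_*$, use $\lceil1/(2a)\rceil$ folds, discarding a bounded number of samples if necessary. ∎

### Proofs of the corollaries

**Proof of Corollary 3.** If an estimator has sup-norm error at most $t$, then selecting its coordinates that exceed $t$ in absolute value gives resolution $3t$. This yields the upper bounds.

Conversely, a selector with resolution $\mu$ would identify $j$ in Lemma 5. A selector computed from $L$ with resolution $\theta$ would distinguish Models 0 and 1, contradicting (3). ∎

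**Proof of Corollary 4.** The first claim follows by comparing $n^{-B(1-\gamma)}$ with $\sqrt{\log p/n}$.

For the second claim, set $B:=2^b-1$. The geometric folds are unions of $B$ equal folds, so the lower bound on $R_B$ applies. Conversely, by binary expansion, their unions realize every size $kn/B$ with $k\le B$. The analysis of Algorithm 1 uses only the sizes of the subsamples, so the upper bound applies as well. ∎

## Appendix B: Additional Materials

We finally show that unequal folds cannot remove the price altogether.

**Lemma 6 (Arbitrary proportions).** *In the setting of Theorem 2, let the folds have sizes $w_1n,\dots,w_Bn$ for fixed positive $w_b$. There is an integer $J=J(w)$ such that the best attainable precision is at least $c(p/n)^J$, where the constants may also depend on $w$.*

**Proof.** We repeat the proof of the lower bound. With $\zeta_b:=z_b-1$, the power sums become $P_i=B\sum_bw_b\zeta_b^i$.

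The polynomials $P_2,\dots,P_{B+1}$ have no common zero in $\mathbb C^B$ except the origin. To see this, merge equal non-zero coordinates, note that the merged weights are positive, and use the Vandermonde determinant. Since these polynomials are homogeneous, $\mathbb C[\zeta]$ is a finite module over $\mathbb C[P_2,\dots,P_{B+1}]$. In particular, $P_1$ satisfies a monic equation over this ring.

Taking the homogeneous and real part of that equation gives an identity like (5). It consists of $P_1^{J+1}$, for some $J\ge1$, and monomials that each contain some $P_i$ with $i\ge2$. Steps 3 and 4 use only these properties, and they now yield $\Gamma\ge cN^{-J}$. As before, Lemma 5 covers the case $(p/n)^J\le C'n^{-1/2}$. ∎
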